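# Thermal marginals of any fixed order can fail to determine an infinite quantum many-body system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the few-body marginals of a thermal state determine the Hamiltonian of a quantum lattice system. For finite systems they do, and this fact underlies the maximum entropy learning algorithm of Anshu, Arunachalam, Kuwahara and Soleimanifar. For classical systems, marginals of constant range suffice even in infinite volume. We show that quantum systems behave differently. For every $k$, and at every temperature below an absolute constant, we construct two different three-body, finite-range interactions on $\mathbb Z^2$ that have equilibrium states with exactly the same $k$-point functions.

The interactions are not periodic, the states are mixtures of phases, and the coefficients differ by a small amount that depends on $k$ and the temperature. They differ in $\Omega(R/\log R)$ places in a box of radius $R$, and we show that $O(R)$ is the most possible. For $n$ qubits in two dimensions at the same temperatures, we prove that marginals on windows of any fixed size must be known to accuracy $O(n^{-1/2})$ in order to learn a single coefficient to a sufficiently small constant error. This matches the known upper bound.

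The main ingredient is an algebraic argument showing that a change in the coupling strength of a quantum ring can be cancelled exactly, on all $k$-body observables, by reweighting a hidden magnetic flux.

## 1 Introduction

In quantum Hamiltonian learning, one tries to infer the interactions of a many-body system from measurements on its thermal state. Write the Hamiltonian and its Gibbs state at inverse temperature $\beta$ as
$$H(\mu)=\sum_{\ell=1}^m\mu_\ell E_\ell,\qquad \rho_\beta(\mu)=\frac{e^{-\beta H(\mu)}}{Z_\beta(\mu)},$$
where the $E_\ell$ are known local operators and the coefficients $\mu_\ell$ are unknown.

The first sample-efficient algorithm [AAKS20] rests on two statements. The expectation values $e_\ell=\operatorname{tr}[\rho_\beta(\mu)E_\ell]$ determine $\mu$. Moreover, an error $\delta$ in each $e_\ell$ moves the estimate of $\mu$ by $O(\beta\sqrt m\,\delta)$ divided by the smallest curvature of $\log Z_\beta$. That curvature is now known to be bounded below independently of the volume [JW26]. The factor $\sqrt m$ remains, so the guarantee for an individual coefficient still degrades as the system grows.

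Classically, this factor disappears once the marginals are slightly enlarged. This suggests the following question.

> *Is there a fixed order of marginals that determines each coefficient of a quantum Hamiltonian, however large the system is?*

**Physics perspective.** Experiments on bulk matter usually report correlation functions of low order. It is natural to expect that exact knowledge of all $k$-point functions, with $k$ much larger than the order of the interactions, leaves no freedom in the interactions.

**Learning and verification.** The known local learning algorithms for general lattices at all temperatures use observables whose support grows with the target accuracy [CAN25, Ber26, Yan26]. Their classical counterparts do not. A positive answer would mean that one fixed list of local statistics certifies a device of any size to any accuracy.

We answer the question in the negative, in two dimensions at low temperature. We also determine the extent of the failure: up to a constant factor in finite volume, and up to a logarithm in infinite volume.

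## 2 Main results

We use one family of Hamiltonians throughout. Each site of $\mathbb Z^2$ carries five qubits. The $E_\ell$ are all non-identity Pauli strings of weight at most three that are supported in a $2\times2$ block of sites. An *interaction* is a choice of coefficients with $|\mu_\ell|\le1$. On a finite square with $n$ qubits we have $m=\Theta(n)$, and the thermal state is $\rho_\beta(\mu)$. On the infinite lattice the thermal states are the KMS states [BR97]. An *$r$-window* is the set of all qubits in an $r\times r$ block of sites.

**Problem 1 (Learning from marginals).** Fix $\beta$ and a collection of finite sets of qubits. Given the marginal of a thermal state on each of these sets, with trace-norm error at most $\delta$, estimate every coefficient $\mu_\ell$ to within $\varepsilon$.

Below, $\beta_0$ is an absolute constant, and $\varepsilon_k,c_k,C_k>0$ depend only on the integer $k\ge2$. Our main result shows that in infinite volume Problem 1 can be unsolvable even when $\delta=0$.

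**Theorem 2 (Different interactions with the same $k$-point functions).** For every $k\ge2$ and $\beta\ge\beta_0$, there are interactions $\mu,\mu'$ on $\mathbb Z^2$ with respective $\beta$-KMS states $\omega,\omega'$ such that:

1. $\omega$ and $\omega'$ have the same marginal on every set of at most $k$ qubits, contiguous or not;
2. for all large $R$, at least $c_kR/\log R$ of the terms supported in $[-R,R]^2$ satisfy $|\mu_\ell-\mu'_\ell|\ge\varepsilon_k/\beta$.

The count in item 2 is optimal up to the logarithm.

**Theorem 3 (Area law for the ambiguity).** Let $\beta>0$, and let $\omega,\omega'$ be $\beta$-KMS states of interactions $\mu,\mu'$ on $\mathbb Z^2$. If $\omega(E_\ell)=\omega'(E_\ell)$ for all $\ell$, then for every $R\ge1$,
$$\sum_{\ell:\ \operatorname{supp}E_\ell\subseteq[-R,R]^2}(\mu_\ell-\mu'_\ell)^2\le\frac{e^{O(1+\beta)}}{\beta}\,R .$$

In finite volume, different Hamiltonians cannot have exactly matching marginals. The next theorem shows how close they can come.

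**Theorem 4 (Finite systems).** Let $\beta\ge\beta_0$.

- **(a)** Fix $r\ge2$ and put $k=5r^2$. On every sufficiently large square there are interactions with $\|\mu-\mu'\|_\infty\ge\varepsilon_k/\beta$ whose Gibbs states satisfy $\|\rho_B-\rho'_B\|_1\le C_kn^{-1/2}$ for every $r$-window $B$.
- **(b)** Fix $k\ge2$. On every sufficiently large square there are interactions with $\|\mu-\mu'\|_\infty\ge\varepsilon_k/\beta$ whose Gibbs states satisfy $\|\rho_B-\rho'_B\|_1\le C_kn^{-1/q}$ for every set $B$ of at most $k$ qubits. Here $q=O(k\log k)$.

The exponent in (a) is optimal. Indeed, the error bound of [AAKS20] and the curvature bound of [JW26] solve Problem 1 on $2$-windows with $\varepsilon=O(\sqrt n\,\delta)$ at fixed $\beta$. Thus no fixed enlargement of the windows, and no change of objective function, improves the factor $\sqrt m$ by more than a constant.

**Corollary 5 (Sample complexity with one window per copy).** Fix $r\ge2$ and $\beta\ge\beta_0$, and put $k=5r^2$. Consider a learner with unlimited quantum memory who receives only one $r$-window from each copy of the Gibbs state. The windows are chosen classically and may be chosen adaptively. There is a coefficient such that estimating it to within $\varepsilon_k/(3\beta)$, with success probability $2/3$, requires $\Omega(n)$ copies in the worst case.

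If the window is allowed to grow with the accuracy, a number of copies independent of $n$ suffices for this task [CAN25].

The gap $\varepsilon_k$ is independent of the volume, but our proof gives no explicit lower bound on it. Theorem 4 concerns worst-case errors in the marginals. It does not rule out estimators that exploit correlations between statistical errors when many marginals are measured on the same copies.

## 3 Proof overview

### 3.1 Review of the classical case

Suppose $H=\sum_A\mu_A\prod_{j\in A}Z_j$. Fix a qubit $i$, and let $p_B$ be the marginal on the $3$-window centered at its site. Write $z^{(i)}$ for the configuration $z$ with spin $i$ flipped. The Markov property gives
$$\log\frac{p_B(z)}{p_B(z^{(i)})}=-2\beta\sum_{A\ni i}\mu_A\prod_{j\in A}z_j .$$
So each $\mu_A$ is a Fourier coefficient of a function of one marginal. Since $p_B(z)\ge e^{-O(1+\beta)}$, this formula is stable. It holds in every volume and for every mixture of phases.

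### 3.2 Hiding the strength of a quantum ring

Our counterexample uses a ring of qubits with hopping terms. The phases on $L$ of its links are set by classical control spins $c\in\{\pm1\}^L$. The spectrum depends on $c$ through the total flux, which no small set of qubits reveals.

For each $c$, list the $k$-body statistics as a row of a matrix. There are $2^L$ rows and only $L^{O(k)}$ columns, so a few rows span all the others. The entries are sums of exponentials $e^{-tE}$, where $t$ is the coupling strength and $E$ is an energy.

For generic phases, the energies of well-separated control configurations lie in linearly independent spaces over the algebraic numbers. This forces a linear dependence between rows to hold separately at each energy. It follows that the row space at a generic $t$ contains the rows at every other strength $t'$. A small change of strength can then be imitated exactly by a small change in the weights of the controls.

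This step has no classical analog. Classical energies are polynomials of low degree in $c$, so they satisfy many linear relations.

### 3.3 Reweighting the controls

The required weight depends on all $L$ controls, so it cannot be written directly into a local Hamiltonian. We place each control in its own ordered ferromagnet. In infinite volume, the phases of the ferromagnets can be mixed with arbitrary weights without changing the interaction. Ferromagnets order in corridors of logarithmic width, and packing many corridors into the plane gives Theorem 2.

In finite volume, the Hamiltonian must select the weights. We add $\Theta(n)$ short classical chains, each with a field of size $O(n^{-1/2})$ at both ends. Each chain contributes $O(1/n)$ to the free energy of a phase. Together they produce the required weights, while any one window sees only the small fields.

## 4 Further discussions

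### 4.1 Connection to previous work

In infinite volume, uniqueness of translation-invariant interactions goes back to the strict convexity of the pressure [GR71]. Theorem 3 is a quantitative version of that argument, using the curvature bound of [JW26]. It implies that the two interactions in Theorem 2 cannot both be periodic.

The map from the $e_\ell$ to the $\mu_\ell$ is stable in the $\ell_\infty$ norm, uniformly in the volume, at high temperature [HKT22] and on chains at every temperature [KG26]. Theorem 4 therefore needs both low temperature and dimension at least two. The closest positive result is [CAN25], where each coefficient is recovered from a neighborhood of radius $O(\beta^4+(\beta+1)\log(1/\varepsilon))$. Our results show that the radius must diverge as $\varepsilon\to0$, even if the marginals from all other locations are supplied.

The sample lower bounds of [AAKS20, HKT22] use commuting Hamiltonians, and they do not grow with $n$ for one designated coefficient. Recovering classical parameters from their sufficient statistics is computationally hard [BGS14, Mon15], while moments of somewhat higher order make it tractable [JSV+26]. Our obstruction is information-theoretic, and it persists at every fixed order for one fixed family of interactions. Local indistinguishability is also used in [KZN+26], there to prove hardness of learning distributions.

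We borrow several standard tools. The ring is the XX model [LSM61] with a flux. The Ising estimates use Peierls' argument and a two-copy swap in the spirit of [vdB93]. Ordering in regions of logarithmic width is known from [CC86], and inverting a noise operator is routine in the analysis of Boolean functions.

### 4.2 Open questions

How large can $\varepsilon_k$ be? By [CAN25], the gap in Theorem 4(a) must shrink with $r$ at fixed temperature, and a matching rate would be interesting. We also do not know whether Theorem 2 holds with both states extremal, or whether its logarithm can be removed. Finally, the optimal exponent in Theorem 4(b) is open.

## 5 Preliminaries

### 5.1 Equilibrium states

We write $D(\cdot\|\cdot)$ for relative entropy and $S(\cdot)$ for von Neumann entropy. For a finite box $\Lambda$, let $\rho_\Lambda(\mu)$ and $Z_\Lambda(\mu)$ be the Gibbs state and partition function of the terms supported in $\Lambda$.

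**Fact 6** ([BR97], Proposition 5.3.25 and Section 6.2)**.** Suppose interactions with finitely many nonzero terms converge coefficientwise to $\mu$. Then every weak-$*$ limit point of their Gibbs states is a KMS state of $\mu$. Convex combinations of KMS states are KMS. So are tensor products of KMS states of mutually non-interacting subsystems.

**Fact 7** ([Ara74])**.** Let $\omega$ be a $\beta$-KMS state of $\mu$, and let $V_\Lambda$ be the sum of the terms that cross the boundary of $\Lambda$. Then $D(\omega_\Lambda\|\rho_\Lambda(\mu))\le2\beta\|V_\Lambda\|$.

This is a consequence of the Gibbs condition. Removing $V_\Lambda$ turns $\omega$ into a state with marginal $\rho_\Lambda(\mu)$, at a cost of at most $2\beta\|V_\Lambda\|$ in relative entropy.

**Fact 8** ([JW26], Theorem 1.1, for our family)**.** For every box $\Lambda$, every $\beta>0$ and every $\|\mu\|_\infty\le1$, we have $\nabla^2\log Z_\Lambda(\mu)\succeq\beta^2e^{-O(1+\beta)}I$. The implicit constant is independent of $\Lambda$.

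### 5.2 Two estimates for the Ising model

The Ising model with coupling $J$ on a finite graph gives $\sigma\in\{\pm1\}^V$ a probability proportional to $\exp(J\sum_{x\sim y}\sigma_x\sigma_y)$.

A *corridor* is the subgraph of $\mathbb Z^2$ induced by
$$\{(x,y):\ x_0\le x\le x_1,\ \ 0\le y-\lfloor\theta x\rfloor\le d(x)\}.$$
Here $x_0\ge1$, the slope $\theta$ lies in $[0,1]$, and $d$ is a nondecreasing integer function with $d(x)\ge\max(1,\log_2x)$. Its *terminals* are the lowest vertices of its first and last columns. We allow $x_1=\infty$, in which case there is only a first terminal.

**Lemma 9 (Corridors are ordered).** There are absolute constants $J_0,C$ such that for $J\ge J_0$, the spins at the two terminals of any finite corridor disagree with probability at most $Ce^{-2J}$.

**Lemma 10 (Phase label of a box).** There is an absolute constant $J_0$ with the following property. For $J\ge J_0$ and $M\ge2$, the Ising model on the $M\times M$ grid admits a function $s(\sigma)\in\{\pm1\}$ with $s(-\sigma)=-s(\sigma)$, such that $u_x=s\sigma_x$ satisfies
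$$\mathbb E u_x\ge\tfrac12\qquad\text{and}\qquad\sum_y|\operatorname{Cov}(u_x,u_y)|\le1\qquad\text{for all }x.$$

The proofs are in Appendices A and B.

### 5.3 Conventions

We describe our examples by specifying $\beta H$, with coefficients at most $\beta_0$ in absolute value. They are therefore valid interactions for every $\beta\ge\beta_0$. A *spin* is a qubit on which every term acts by $Z$ or the identity, and we identify it with a variable in $\{\pm1\}$. Unused qubits carry no terms and are maximally mixed.

Fix $k\ge2$, and fix $L\ge\max(k,8)$ such that
$$2\,(32L^3)^k(L+1)^{2k}<2^L. \tag{1}$$
We can take $L=O(k\log k)$. Put $b=L^2$ and $[L]=\{0,\dots,L-1\}$. In the constructions, implicit constants may depend on $k$.

## 6 Hiding the coupling strength of a ring

Consider $p=2b$ qubits indexed by $\mathbb Z_p$, and let $S^+=|1\rangle\langle0|$ and $S^-=|0\rangle\langle1|$. For $\alpha\in\mathbb R^L$ and $c\in\{\pm1\}^L$, define
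$$h_\alpha(c)=\sum_{j\in\mathbb Z_p}\left(e^{i\varphi_j}S_j^+S_{j+1}^-+e^{-i\varphi_j}S_j^-S_{j+1}^+\right).$$
Here $\varphi_{aL}=\alpha_ac_a$ for $a\in[L]$, and all other $\varphi_j$ are zero.

For $S\subseteq[L]$, we write $(y,z)$ for the string that equals $y$ on $S$ and $z$ on its complement. The goal of this section is the following theorem.

**Theorem 11.** There exist $\alpha\in\mathbb R^L$, distinct $t,t'\in(0,1)$, and $\nu:\{\pm1\}^L\to\mathbb R$ with $\|\nu-1\|_\infty\le2^{-L-1}$, such that
$$\sum_z\nu(y,z)\operatorname{tr}\big[Pe^{-th_\alpha(y',z)}\big]=\sum_z\operatorname{tr}\big[Pe^{-t'h_\alpha(y',z)}\big]. \tag{2}$$
This holds for every $S\subseteq[L]$ of size $k$, all $y,y'\in\{\pm1\}^S$, and every Pauli string $P$ of weight at most $k$, including the identity.

We need the cases $y\ne y'$ because a control spin can disagree with the phase of its ferromagnet, and a nearby observer can detect this.

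### 6.1 The spectrum

Let $w(c)=\exp\big(\frac ip\sum_a\alpha_ac_a\big)$, so that $\overline{w(c)}=w(-c)$.

**Lemma 12.** Every eigenvalue of $h_\alpha(c)$ has the form $\zeta w(c)+\bar\zeta w(-c)$, where $\zeta$ is an algebraic number.

*Proof.* Let $N_j=|1\rangle\langle1|_j$. Conjugation by $\exp(i\sum_j\vartheta_jN_j)$ replaces $\varphi_j$ with $\varphi_j+\vartheta_j-\vartheta_{j+1}$. We can therefore make all phases equal while keeping their sum. Thus $h_\alpha(c)$ is unitarily equivalent to
$$w(c)\Theta+w(-c)\Theta^\dagger,\qquad\text{where }\Theta=\sum_jS_j^+S_{j+1}^- .$$

The commutator $[S_j^+S_{j+1}^-,\,S_l^-S_{l+1}^+]$ equals $N_j-N_{j+1}$ if $l=j$, and vanishes otherwise. Summing around the ring gives $[\Theta,\Theta^\dagger]=0$. So $\Theta$ is normal. Its entries are integers, so its eigenvalues $\zeta$ are algebraic. ∎

### 6.2 The matrix of marginals

Let $G(\alpha,t)$ be the real matrix whose rows are indexed by $c\in\{\pm1\}^L$ and whose columns are indexed by the tuples $(S,y,y',P)$ of Theorem 11. Its row $g_c(\alpha,t)$ has entries
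$$g_c(\alpha,t)_{S,y,y',P}=\mathbf 1[c_S=y]\ \operatorname{tr}\big[Pe^{-th_\alpha(y',c_{S^c})}\big].$$
The number of columns is
$$K\le L^k\cdot4^k\cdot(4p)^k=(32L^3)^k.$$
All entries are real-analytic in $(\alpha,t)$. Let $\varrho$ be the maximum rank of $G(\alpha,t)$ over $\mathbb R^L\times\mathbb R$.

Let $G_c(\alpha,t,t')$ be $G(\alpha,t)$ with the extra row $g_c(\alpha,t')$ appended. Define the closed set
$$\mathcal A_c=\{\alpha:\ \operatorname{rank}G_c(\alpha,t,t')\le\varrho\ \text{ for all }t,t'\in\mathbb R\}.$$

**Claim 13.** Almost every $\alpha$ belongs to $\mathcal A_c$ for some $c$.

*Proof.* The $2^L$ functions $\alpha\mapsto w(x)$, for $x\in\{\pm1\}^L$, are linearly independent. Each nontrivial linear combination of them is analytic, so it vanishes only on a null set. Only countably many combinations have algebraic coefficients. Hence, for almost every $\alpha$, the numbers $w(x)$ are linearly independent over the field $\overline{\mathbb Q}$ of algebraic numbers. Fix such an $\alpha$ and drop it from the notation.

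Choose $t$ to maximize the rank of $G(t)$, and let $\mathcal I$ index a basis of its rows. Then $|\mathcal I|\le\varrho\le K$. By analyticity, the rows $G_{\mathcal I}(t)$ form a basis of the row space for all $t$ outside a discrete set.

A Hamming ball of radius $2k$ has at most $(L+1)^{2k}$ points. By (1), there is a string $c$ at distance more than $2k$ from $\mathcal I\cup(-\mathcal I)$. Define
$$U=\operatorname{span}_{\overline{\mathbb Q}}\{w(x):\operatorname{dist}(x,\mathcal I\cup(-\mathcal I))\le k\},\qquad U'=\operatorname{span}_{\overline{\mathbb Q}}\{w(x):\operatorname{dist}(x,\{c,-c\})\le k\}.$$
The two sets of strings are disjoint, so $U\cap U'=\{0\}$.

A row of $G$ involves only Hamiltonians whose controls are within distance $k$ of the row's index. By Lemma 12, each entry of $G_{\mathcal I}(t)$ is a finite linear combination of functions $e^{-tE}$ with $E\in U$. Similarly,
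$$g_c(t)=\sum_{E'\in U'}e^{-tE'}v_{E'},$$
where the sum is finite and the vectors $v_{E'}$ do not depend on $t$.

Take any $|\mathcal I|+1$ columns. On these columns, maximality of $|\mathcal I|$ gives, for every $t$,
$$0=\det\begin{pmatrix}G_{\mathcal I}(t)\\ g_c(t)\end{pmatrix}=\sum_{E'}e^{-tE'}\det\begin{pmatrix}G_{\mathcal I}(t)\\ v_{E'}\end{pmatrix}.$$
Each determinant on the right is a finite linear combination of functions $e^{-tE}$ with $E\in U$. The map $(E,E')\mapsto E+E'$ is injective on $U\times U'$, and exponentials with distinct exponents are linearly independent. So each determinant on the right vanishes identically.

It follows that, for $t$ outside a discrete set, every $v_{E'}$ lies in the row space of $G(t)$. The same is then true of $g_c(t')$ for every $t'$. For these $t$, all minors of $G_c(t,t')$ of size $\varrho+1$ vanish. By continuity they vanish for all $t$, and so $\alpha\in\mathcal A_c$. ∎

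### 6.3 Proof of Theorem 11

By Claim 13, some $\mathcal A_c$ has positive measure. For fixed $t,t'$, each minor of $G_c$ of size $\varrho+1$ is analytic in $\alpha$ and vanishes on $\mathcal A_c$. It therefore vanishes identically, and $\mathcal A_c=\mathbb R^L$.

For $x\in\{\pm1\}^L$, coordinatewise multiplication gives $h_{x\alpha}(xc)=h_\alpha(c)$. Hence $G_{xc}(x\alpha,t,t')$ is obtained from $G_c(\alpha,t,t')$ by permuting rows and columns. Thus $\mathcal A_{xc}=x\mathcal A_c$, and $\mathcal A_c=\mathbb R^L$ for every $c$.

The points where $G$ has rank $\varrho$ form a dense open set. Fix such a point $(\alpha,t)$ with $0<t<1$. Then every row of $G(\alpha,t')$ lies in the row space of $G(\alpha,t)$, for every $t'$. In particular, the linear system
$$\sum_c\xi(c)\,g_c(\alpha,t)=\sum_c\big(g_c(\alpha,t')-g_c(\alpha,t)\big)$$
has a solution $\xi$.

The matrix of this system is fixed, and its right side tends to zero as $t'\to t$. So the solution of least norm tends to zero. Choose $t'\in(0,1)\setminus\{t\}$ with $\|\xi\|_\infty\le2^{-L-1}$, and put $\nu=1+\xi$. Reading off the column $(S,y,y',P)$ gives (2). ∎

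From now on, fix these $\alpha,t,t',\nu$. Write $h=h_\alpha$, and set
$$\varepsilon_k=|t-t'|/2.$$

## 7 Controlling the ring with ferromagnets

### 7.1 Layout on the lattice

Regard the five qubits at each site as five layers. Divide $\mathbb Z^2$ into *cells* of $b\times b$ sites, where cell $x\in\mathbb Z^2$ has lower left corner $bx$. Let $\mathcal G$ be a subgraph of the grid of cells, with a distinguished cell $o$. We place $L$ identical, disjoint ferromagnets along $\mathcal G$, and one ring in $o$.

**Ferromagnets.** For $a\in[L]$ and $x\in\mathcal G$, the *node* $\sigma^a_x$ is the spin in layer 1 at the site $v=bx+(aL,aL)$.

- If $\mathcal G$ joins $x$ to $x+(1,0)$, add the strip of spins $v+(i,j)$ in layer 1, for $1\le i\le b-1$ and $0\le j\le L-1$.
- If $\mathcal G$ joins $x$ to $x+(0,1)$, add the transposed strip of spins $v+(j,i)$ in layer 2.

All strips and nodes are disjoint, and they lie inside the cells of $\mathcal G$. Since $L-1\ge\log_2b$, each strip is a copy of a corridor of slope zero. Join nearest neighbors within each strip, and join its two terminals to the nodes at its two ends. Each of these bonds contributes $-\beta_0ZZ$ to $\beta H$. We write $\sigma^a$ for the configuration of all spins of ferromagnet $a$.

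By spin-flip symmetry, summing out a strip leaves an Ising bond between its two nodes. If $u,v$ are the terminals of the strip, the coupling $J_*$ of this bond satisfies
$$\tanh J_*=\tanh^2(\beta_0)\,\mathbb E_{\rm strip}[\sigma_u\sigma_v]\ge\tanh^2(\beta_0)\,(1-2Ce^{-2\beta_0}),$$
by Lemma 9. So the nodes of each ferromagnet form an Ising model on $\mathcal G$ with coupling $J_*$. This lower bound does not depend on $L$. We fix the absolute constant $\beta_0\ge1$ so large that Lemmas 9 and 10 apply at coupling $J_*$, and that $Ce^{-2J_*}\le1/4$.

**The ring.** For $0\le j<b$, place ring qubit $j$ in layer 4 and ring qubit $2b-1-j$ in layer 5, both at the site $bo+(j,j)$. The controls are the nodes $c_a=\sigma_o^a$. The ring contributes $t\,h(c)$ or $t'\,h(c)$ to $\beta H$.

A controlled link of $h$ has the form
$$\tfrac12\cos\alpha_a\,(XX+YY)\pm\tfrac12\sin\alpha_a\,Z\,(XY-YX),$$
where $Z$ acts on the control. All these terms belong to our family. On an uncontrolled link, changing $t$ to $t'$ changes the coefficient of $XX$ in $H$ by $\varepsilon_k/\beta$.

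### 7.2 From weights on the controls to weights on the phases

Suppose each ferromagnet comes with a *label* $s_a\in\{\pm1\}$. We assume that, in the absence of the ring:

- the pairs $(s_a,\sigma^a)$ are independent and identically distributed;
- their law is invariant under $(s_a,\sigma^a)\mapsto(-s_a,-\sigma^a)$;
- $\eta:=\mathbb E[s_ac_a]\ge1/2$.

For a bounded positive weight $F(s,\sigma)$, let $\Omega(F,t)$ be the state of the ferromagnets and the ring that is diagonal on the spins and satisfies
$$\Omega(F,t)(f\otimes P)=\frac{\mathbb E\big[F\,f(\sigma)\operatorname{tr}[Pe^{-th(c)}]\big]}{\mathbb E\big[F\operatorname{tr}e^{-th(c)}\big]}. \tag{3}$$
Here $f$ is a function of finitely many spins, and $P$ acts on the ring.

**Proposition 14.** There is a function $W:\{\pm1\}^L\to[\frac12,\frac32]$ of the labels such that $\Omega(W,t)$ and $\Omega(1,t')$ have the same marginal on every set of at most $k$ qubits.

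*Proof.* Define
$$Q(s_a,y_a)=\frac{1+s_ay_a/\eta}{2},\qquad W(s)=\sum_{y\in\{\pm1\}^L}\nu(y)\prod_aQ(s_a,y_a).$$
We have $\sum_{y_a}Q(s_a,y_a)=1$ and $\sum_{y_a}|Q(s_a,y_a)|=1/\eta\le2$. Therefore $|W-1|\le2^L\|\nu-1\|_\infty\le1/2$.

By symmetry, $c_a$ is uniform and $\mathbb E[s_a\mid c_a]=\eta c_a$. It follows that
$$\mathbb E[Q(s_a,y_a)\mid c_a]=\mathbf 1[y_a=c_a]. \tag{4}$$

Fix a set of at most $k$ qubits. Choose $S\subseteq[L]$ of size $k$ containing every ferromagnet that this set meets. It suffices to consider observables $f\otimes P$, where $f$ depends only on the ferromagnets in $S$ and $P$ is a Pauli string of weight at most $k$.

Condition on $(s_a,\sigma^a)_{a\in S}$, and apply (4) for each $a\notin S$. The numerator of $\Omega(W,t)(f\otimes P)$ becomes
$$\mathbb E\Big[f\sum_{y\in\{\pm1\}^S}\prod_{a\in S}Q(s_a,y_a)\cdot2^{k-L}\sum_z\nu(y,z)\operatorname{tr}\big[Pe^{-th(c_S,z)}\big]\Big].$$
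Apply (2) with $y'=c_S$. The inner sum no longer depends on $y$, and the factors $Q$ sum to one. We obtain
$$\mathbb E\Big[f\cdot2^{k-L}\sum_z\operatorname{tr}\big[Pe^{-t'h(c_S,z)}\big]\Big]=\mathbb E\big[f\operatorname{tr}[Pe^{-t'h(c)}]\big].$$
This is the numerator of $\Omega(1,t')(f\otimes P)$. Taking $f=1$ and $P=I$ shows that the denominators agree as well. ∎

## 8 Infinite systems

### 8.1 Proof of Theorem 2

**One ring.** Let $\mathcal G$ be an infinite corridor of cells, and let $o$ be its first terminal. Consider one ferromagnet. Truncate the corridor at column $x_1$, and fix the node at the last terminal to be $+1$. By Lemma 9 and symmetry, the node at $o$ has mean at least $1/2$.

Let $\pi^+$ be a weak limit of these distributions along a subsequence $x_1\to\infty$, and let $\pi^-$ be its spin flip. Independently for each $a$, choose $s_a$ uniformly and draw $\sigma^a$ from $\pi^{s_a}$. This satisfies the assumptions of Section 7.2.

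For fixed $s$, consider the state defined by (3) with $F=1$ and with the expectations conditioned on $s$. It is a limit of Gibbs states of the truncated systems with the ring included, where the fixed nodes act as boundary fields. By Fact 6, it is a KMS state for the interaction with ring strength $t$.

Since $W>0$, the state $\Omega(W,t)$ is a convex combination of these states, and so it is KMS. In the same way, $\Omega(1,t')$ is KMS for ring strength $t'$. By Proposition 14, the two states have the same $k$-qubit marginals.

**Many rings.** For each $g\ge1$ and each odd $i$ with $0<i<2^g$, take the infinite corridor of cells with
$$\theta=i/2^g,\qquad x_0=8g2^g,\qquad d(x)=\lceil\log_2x\rceil.$$

These corridors are disjoint. To see this, take two of them, and let $g$ be the larger of their two indices. Their slopes differ by at least $2^{-g}$, and any column they share has $x\ge8g2^g$. Such an $x$ satisfies $x2^{-g}\ge\log_2x+2$. Their lowest cells in that column are therefore more than $d(x)$ apart.

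Build a separate system on each corridor. Let $\mu$ give every ring strength $t$, and let $\mu'$ give every ring strength $t'$. Let $\omega$ and $\omega'$ be the tensor products of the corresponding states. They are KMS by Fact 6, and their $k$-qubit marginals agree factor by factor.

There are $2^g-1$ rings within distance $O(g2^g)$ of the origin. Hence $[-R,R]^2$ contains $\Omega(R/\log R)$ rings. Each has a coefficient that differs by $\varepsilon_k/\beta$. ∎

### 8.2 Proof of Theorem 3

Let $\Lambda=[-R,R]^2$, and restrict all coefficient vectors to the terms supported in $\Lambda$. With $e_\ell=\omega(E_\ell)=\omega'(E_\ell)$, consider the maximum entropy objective of [AAKS20],
$$\mathcal L(\lambda)=\log Z_\Lambda(\lambda)+\beta\sum_\ell\lambda_\ell e_\ell=S(\omega_\Lambda)+D\big(\omega_\Lambda\|\rho_\Lambda(\lambda)\big).$$
The relative entropy is nonnegative for every $\lambda$. By Fact 7, it is $O(\beta R)$ at $\lambda=\mu$. So $\mathcal L(\mu)\le\inf\mathcal L+O(\beta R)$.

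The state $\omega'$ defines the same function $\mathcal L$, so the same bound holds for $\mu'$. Fact 8 now gives
$$\frac{\beta^2e^{-O(1+\beta)}}{8}\,\|\mu-\mu'\|_2^2\le\frac{\mathcal L(\mu)+\mathcal L(\mu')}2-\mathcal L\Big(\frac{\mu+\mu'}2\Big)\le O(\beta R).$$
Rearranging proves the theorem. ∎

## 9 Finite systems

Let $\mathcal G$ be an $M\times M$ grid of cells inside the given square, with $M=\Theta(\sqrt n)$, and let $o$ be any of its cells. Apply Lemma 10 to the nodes of each ferromagnet to define its label $s_a$. Put
$$u_x^a=s_a\sigma_x^a,\qquad\eta_x=\mathbb Eu_x^a\in[\tfrac12,1].$$
The assumptions of Section 7.2 hold. Expand the logarithm of the weight from Proposition 14 as
$$\log W(s)=\sum_{T\subseteq[L]}\gamma_T\prod_{a\in T}s_a,\qquad|\gamma_T|\le1.$$

### 9.1 Producing the weight with weak local terms

Assign to each cell $x$ a nonempty *type* $T(x)\subseteq[L]$. For large $M$, we can do this so that each type $T$ is used $M_T\ge M^2/2^{L+1}$ times. For a cell of type $T$, define
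$$\chi_x=\prod_{a\in T}\sigma_x^a,\qquad\kappa_x=\frac{\gamma_T}{M_T\,\eta_x^{|T|}}=O(M^{-2}).$$

Place a chain of spins $\tau_0,\dots,\tau_{b-1}$ in layer 3, with $\tau_j$ at the site $bx+(j,j)$. It has the $b+1$ terms
$$\tau_0,\quad\tau_0\tau_1,\quad\dots,\quad\tau_{b-2}\tau_{b-1},\quad\tau_{b-1}.$$
For each $a\in T$, multiply the term $\tau_{aL}\tau_{aL+1}$ by $\sigma_x^a$. Let the $i$th term enter $\beta H$ with coefficient $-J_i$.

Expand the Boltzmann weight of the chain as a sum over subsets of its terms. Only the empty subset and the full subset contain every $\tau_j$ an even number of times. Summing out the chain therefore leaves a factor proportional to
$$1+\chi_x\prod_i\tanh J_i. \tag{5}$$

We call $q$ of the terms *weak*:

- For Theorem 4(a), the weak terms are the two end fields, so $q=2$.
- For Theorem 4(b), they are the two end fields and the $L$ links starting at $\tau_{aL}$ for $a\in[L]$, so $q=L+2$.

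All other terms have $J_i=1$. Give the weak terms a common absolute value, and choose one sign, so that $\prod_i\tanh J_i=\tanh\kappa_x$. For large $M$ this is possible with weak coefficients of size $O(M^{-2/q})=O(n^{-1/q})$. The factor (5) is then proportional to $e^{\kappa_x\chi_x}$.

**Lemma 15.** Let $F=\exp(\gamma_\emptyset+\sum_x\kappa_x\chi_x)$, where the sum may omit any set of at most $k$ cells. Then $\|\Omega(F,t)-\Omega(W,t)\|_1=O(1/M)$.

*Proof.* The omitted cells change $\log F$ by $O(M^{-2})$, so it suffices to treat the full sum. We have
$$\log F=\gamma_\emptyset+\sum_{T\ne\emptyset}\gamma_TY_T\prod_{a\in T}s_a,\qquad Y_T=\frac1{M_T}\sum_{x:\,T(x)=T}\ \prod_{a\in T}\frac{u_x^a}{\eta_x}.$$
Clearly $|Y_T|\le2^L$. Independence of the ferromagnets gives $\mathbb EY_T=1$ and
$$\operatorname{Var}Y_T=\frac1{M_T^2}\sum_{x,y\text{ of type }T}\frac{(\mathbb Eu_xu_y)^{|T|}-(\eta_x\eta_y)^{|T|}}{(\eta_x\eta_y)^{|T|}}\le\frac{4^LL}{M_T^2}\sum_{x,y\text{ of type }T}|\operatorname{Cov}(u_x,u_y)|\le\frac{4^LL}{M_T}.$$
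The last step uses Lemma 10. Hence $\mathbb E|\log F-\log W|=O(1/M)$.

Both logarithms are bounded by $O(1)$, so $\mathbb E|F-W|=O(1/M)$. Finally, $W$ and $\operatorname{tr}e^{-th(c)}$ are bounded above and below by positive constants. The claim follows from (3). ∎

### 9.2 Proof of Theorem 4

Let $H$ consist of the ferromagnets, the chains, and the ring at strength $t$. Obtain $H'$ from $H$ by deleting all weak terms and changing the ring strength to $t'$. Then $\|\mu-\mu'\|_\infty\ge\varepsilon_k/\beta$. Let $\rho$ and $\rho'$ be the two Gibbs states.

Let $B$ be a set as in the theorem. In both cases it has at most $k$ qubits. Obtain $\tilde H$ from $H$ by deleting the weak terms of the chains that meet $B$, and let $\tilde\rho$ be its Gibbs state. The deleted terms commute with $\tilde H$, and their total norm in $\beta H$ is $O(n^{-1/q})$. Thus
$$\|\rho-\tilde\rho\|_1=O(n^{-1/q}).$$

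By (5), summing out a chain without its weak terms leaves a constant. So the state of the ferromagnets and the ring is $\Omega(F,t)$ under $\tilde\rho$, with $F$ as in Lemma 15. Under $\rho'$ it is $\Omega(1,t')$.

Conditioned on the ferromagnets, the chains are independent of each other and of the ring. Those that meet $B$ have the same conditional law under $\tilde\rho$ and $\rho'$. We check that the conditional law of their spins in $B$ depends only on ferromagnet spins in $B$.

- In case (a), $B$ meets a chain in a contiguous segment. The end fields are absent, so summing out the other spins, starting from the ends, gives constant factors. The remaining links involve only nodes at sites of the segment, and these nodes lie in $B$.
- In case (b), every link involving a node has been deleted. The conditional law does not depend on the ferromagnets at all.

Let $B_0$ be the set of ferromagnet and ring qubits in $B$. We have shown that one and the same channel maps $\Omega(F,t)_{B_0}$ to $\tilde\rho_B$ and maps $\Omega(1,t')_{B_0}$ to $\rho'_B$. By Proposition 14, $\Omega(1,t')_{B_0}=\Omega(W,t)_{B_0}$. Lemma 15 then gives
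$$\|\rho_B-\rho'_B\|_1\le\|\rho-\tilde\rho\|_1+\|\Omega(F,t)-\Omega(W,t)\|_1=O(n^{-1/q}).$$
This proves (a) with $q=2$ and (b) with $q=L+2$. ∎

### 9.3 Proof of Corollary 5

Use the pair from Theorem 4(a), and fix a window $B$. Write $\beta H'=K_1+K_2$, where $K_1$ contains the ring and all other terms that meet $B$. The two parts commute, $\|K_1\|=O(1)$, and $K_2$ acts trivially on $B$. Hence $\rho'_B\succeq e^{-2\|K_1\|}2^{-k}I$. It follows that
$$D(\rho_B\|\rho'_B)\le\operatorname{tr}\big[(\rho_B-\rho'_B)^2(\rho'_B)^{-1}\big]=O(1/n),$$
uniformly in $B$.

Consider the relative entropy between the learner's states under the two hypotheses. The learner's own operations cannot increase it. Receiving a classically chosen window increases it by an average of the quantities $D(\rho_B\|\rho'_B)$. After $N$ copies it is therefore $O(N/n)$.

An estimate of the $XX$ coefficient on an uncontrolled link, to within $\varepsilon_k/(3\beta)$, distinguishes the two hypotheses. By Pinsker's inequality, success probability $2/3$ requires relative entropy $\Omega(1)$. Thus $N=\Omega(n)$. ∎

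## Appendix A: Proof of Lemma 9

In both appendices, distances are in the $\ell_\infty$ norm. Two edges are *adjacent* if they lie on a common unit square, so each edge has at most six neighbors. We use two consequences:

- A given edge belongs to at most $36^j$ connected sets of $j$ edges.
- The endpoints of a connected set of $j$ edges have diameter at most $j$.

Let $u,v$ be the terminals. If $\sigma_u\ne\sigma_v$, the edges with disagreeing endpoints contain a minimal cut $\Gamma$ separating $u$ from $v$. Flipping one side of a given cut shows that all its edges disagree with probability at most $e^{-2J|\Gamma|}$.

The corridor is connected and its columns are intervals, so all its bounded faces are unit squares. A minimal cut is a simple cycle in the planar dual, and it visits the outer face at most once. Therefore $\Gamma$ is a connected set of edges.

Define the *floor path* from $u$ to $v$ as follows. To pass from column $x$ to column $x+1$, first go up one step if $\lfloor\theta(x+1)\rfloor>\lfloor\theta x\rfloor$, and then go right. The cut contains an edge of this path. Let $(x,y)$ be an endpoint of that edge, so that $y-\lfloor\theta x\rfloor\in\{0,1\}$. With $j=|\Gamma|$, every endpoint of $\Gamma$ is within distance $j$ of $(x,y)$.

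Suppose that $x_0+j<x<x_1-j$ and $d(x-j-1)\ge2j+3$. Follow the floor path to column $x-j-1$ and go up to height $y+j+1$. Then go right to column $x+j+1$, and descend to rejoin the floor path. This route stays in the corridor and avoids $\Gamma$, which is a contradiction.

So either $x$ is within $j$ of an end of the corridor, or $x-j-1<2^{2j+3}$. This leaves $O(4^j)$ choices for the edge on the floor path, with an absolute implicit constant. For large $J$ we conclude that
$$\Pr[\sigma_u\ne\sigma_v]\le\sum_{j\ge1}O(4^j)\,36^je^{-2Jj}\le Ce^{-2J}.\qquad∎$$

## Appendix B: Proof of Lemma 10

Call a set of edges *even* if it contains an even number of edges of every unit square of the grid. The set $\mathcal D$ of disagreeing edges of $\sigma$ is even, and every even set arises from exactly two opposite configurations. The probability of $\mathcal D$ is proportional to $e^{-2J|\mathcal D|}$. For even $A$, the injection $\mathcal D\mapsto\mathcal D\setminus A$ gives
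$$\Pr[A\subseteq\mathcal D]\le e^{-2J|A|}. \tag{6}$$
The connected components of $\mathcal D$ are even. We call them its *contours*.

**The label.** For each connected even set $\gamma$, we choose a configuration $\psi^\gamma$ with disagreement set $\gamma$ such that
$$\psi^\gamma_x=-1\ \Longrightarrow\ \text{every endpoint of }\gamma\text{ is within distance }|\gamma|\text{ of }x. \tag{7}$$
If $|\gamma|\ge M-1$, either of the two choices works. Otherwise, the bounding rectangle of $\gamma$ misses a full row and a full column, so its complement is connected. We then choose $\psi^\gamma=+1$ on that complement.

The product of $\psi^\gamma$ over the contours of $\mathcal D$ has disagreement set $\mathcal D$. So $\sigma=s\prod_\gamma\psi^\gamma$ for a unique sign $s$. This sign is odd in $\sigma$, and $u_x=\prod_\gamma\psi_x^\gamma$. By (6) and (7), for large $J$,
$$\Pr[u_x=-1]\le\sum_{j\ge1}4(2j+1)^2\,(36e^{-2J})^j\le\tfrac14 .$$
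Hence $\mathbb Eu_x\ge1/2$.

**The covariances.** Take an independent copy $\mathcal D'$, with corresponding variables $u'$. Then
$$\operatorname{Cov}(u_x,u_y)=\tfrac12\,\mathbb E[(u_x-u'_x)(u_y-u'_y)].$$
Say that a component $\Gamma$ of $\mathcal D\cup\mathcal D'$ *reaches* $x$ if it contains a contour $\gamma$ of either copy with $\psi^\gamma_x=-1$.

Exchange $\mathcal D\cap\Gamma$ and $\mathcal D'\cap\Gamma$ in every component that reaches $x$. This is a measure-preserving involution. It preserves the components and the vertices that they reach, and it exchanges $u_x$ with $u'_x$. If no component reaches both $x$ and $y$, it fixes $u_y$ and $u'_y$. Therefore
$$|\operatorname{Cov}(u_x,u_y)|\le2\Pr[\text{some component reaches both }x\text{ and }y].$$

A given connected set of $j$ edges can be written as a union of two even sets in at most $3^j$ ways. By (6), it is a component of $\mathcal D\cup\mathcal D'$ with probability at most $(3e^{-2J})^j$. If it reaches $x$, it has an endpoint within distance $j$ of $x$. Any other vertex that it reaches is then within distance $3j$ of $x$. For large $J$, this gives
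$$\sum_y|\operatorname{Cov}(u_x,u_y)|\le2\sum_{j\ge1}4(2j+1)^2(6j+1)^2\,(108e^{-2J})^j\le1.\qquad∎$$
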